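# Uniform Rates versus Exact Recovery for Kernel Based Large-margin Unified Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Xiang proved polynomial learning rates for kernel based large-margin unified machines (LUMs) with loss parameters $p,q$. We determine how far their result can be improved on the class of distributions with regularization error $O(\lambda)$. Take $p>0$ and their choice $\lambda=m^{-q/(2q+2)}$. For each distribution in the class, every $L$ and all large $m$, the machine returns a Bayes classifier with probability at least $1-\exp(-Lm^{1/(q+1)})$. No noise or capacity condition is needed.

Our lower bounds hold for every strictly positive definite kernel on a domain of dimension at least two. The constant $L$ cannot be replaced by any sequence tending to infinity, for this machine or for any learning rule with the same uniform rate. More generally, let $p>0$, let $\tau$ be the Tsybakov exponent and put $\gamma=(\tau+2)/(\tau+1)$. A rule with uniform rate $\epsilon_m\gtrsim m^{-1/\gamma}$, $\epsilon_m\to0$, can have expected excess error $O(\epsilon_me^{-\psi_m})$ at each distribution if and only if $\psi_m=O(m\epsilon_m^\gamma)$. LUMs with $\lambda=\epsilon_m$ attain this boundary, under a capacity condition when $\tau>0$. If $p=0$ and $\tau<\infty$, or if the bound $O(\lambda)$ is relaxed by any factor tending to infinity, every rule obeys a polynomial lower bound.

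**Keywords:** LUMs, lower bounds, exponential rates, individual rates, kernel methods

**AMS Subject Classification Numbers.** 68Q32, 62H30, 62C20

## 1 Introduction

This paper asks how fast a kernel based LUM can learn a fixed distribution, and whether another method with the same worst-case guarantee can learn faster.

Let $X\subset\mathbb R^d$ be compact and $Y=\{-1,1\}$. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a Borel probability measure $P$ on $X\times Y$. Put $h(x)=2P(y=1|x)-1$ and $\operatorname{sgn}0=1$. The Bayes rule is $f_c=\operatorname{sgn}h$, and the excess misclassification error of a classifier $\mathcal C:X\to Y$ is
$$\Delta(\mathcal C)=P\{\mathcal C(x)\ne y\}-P\{f_c(x)\ne y\}=\int_{\{\mathcal C\neq f_c\}}|h|\,dP_X .$$
We speak of *exact recovery* when $\Delta(\mathcal C)=0$.

The following losses were introduced by Liu, Zhang and Wu [11].

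**Definition 1.** For $0\le p<\infty$ and $0<q<\infty$, put $a=p/(1+p)$ and
$$V(t)=\begin{cases}1-t,&t<a,\\[2pt] \dfrac1{1+p}\Big(\dfrac{q}{(1+p)t-p+q}\Big)^q,&t\ge a.\end{cases}$$
For $q=\infty$ the second piece is $e^{p-(1+p)t}/(1+p)$. For $p=\infty$ we set $a=1$ and $V(t)=(1-t)_+$.

The case $p=\infty$ gives the support vector machine (SVM), and $p=q=1$ gives distance-weighted discrimination.

Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Write $\kappa=\sup_x\sqrt{K(x,x)}$ and $\mathcal B_R=\{f:\|f\|_K\le R\}$. Then $\|f\|_\infty\le\kappa\|f\|_K$, and $\mathcal B_R$ is relatively compact in $C(X)$. The kernel based LUM is the classifier $\operatorname{sgn}f_{\mathbf z}$, where
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^mV(y_if(x_i))+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$
Let $\mathcal E(f)=\int V(yf(x))\,dP$, and let $\mathcal E^*$ be its infimum over measurable functions. The regularization error is
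$$\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|_K^2\}.$$

Fan and Xiang [7] analyzed (1.1) under the condition $\mathcal D(\lambda)\le C_r\lambda^r$. Their Theorem 1 takes $r=1$, a $C^\infty$ kernel and $\lambda=m^{-q/(2q+2)}$. For $0<p<\infty$ it gives the rate $m^{-q/(2q+2)}$, up to an arbitrarily small loss in the exponent, with a constant that depends on $P$ only through $C_r$.

Exponential rates for classification are known when $|h|$ is bounded away from zero [2, 10, 12, 14]. Cabannes and Vigogna [6] weakened this for the SVM to a Tsybakov condition, together with a minimal mass condition and an approximate source condition. Their regularization parameter depends on the distribution. The exponent $m\epsilon^{(\tau+2)/(\tau+1)}$ that appears below was found in [13] for the minimax probability that the excess error exceeds $\epsilon$. There the least favorable distribution changes with $m$.

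Hanneke and Moran [8] classified the optimal fixed-distribution rates of concept classes when no uniform guarantee is required. The closest work in spirit is that of Høgsgaard, Rebeschini and Wegel [9] on regression with the squared loss. They ask whether one algorithm can be optimal both uniformly and at each distribution. They reconcile the two goals for finite classes by $Q$-aggregation and exhibit a trade-off for countable classes. Earlier conflicts of this kind appear in [5, 18].

We find the exact trade-off for classification under the hypothesis $r=1$, for each Tsybakov exponent, assuming $p>0$, $d\ge2$ and a strictly positive definite kernel. The unmodified scheme (1.1) attains it, under a capacity condition when $\tau>0$. That exact recovery occurs at all follows from a short compactness argument. The main contributions are its precise speed and a matching lower bound for all learning rules, which to our knowledge are new even for the SVM.

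## 2 Key Properties and Main Results

### 2.1 Properties of the LUM Loss

Every LUM loss is nonnegative, convex, nonincreasing and 1-Lipschitz, with $V(0)=1$. If $p<\infty$, then $V\in C^1$, and $V''$ is positive and decreasing on $(a,\infty)$. The conditional risk is
$$\Phi_h(t)=\tfrac{1+h}2V(t)+\tfrac{1-h}2V(-t).$$
For $0<|h|<1$ its unique minimizer is $F(|h|)\operatorname{sgn}h$. Here $F\equiv1$ if $p=\infty$, and otherwise $F(h)\ge a$ solves $-V'(F(h))=(1-h)/(1+h)$. Thus $F$ is continuous and nondecreasing on $[0,1)$, positive on $(0,1)$, and $F(0)=a$. For $|h|=1$ there is no minimizer if $p<\infty$, while for $p=\infty$ the minimizers are the $t$ with $ht\ge1$. A function $f$ satisfies $\mathcal E(f)=\mathcal E^*$ exactly when $f(x)$ minimizes $\Phi_{h(x)}$ almost everywhere.

**Definition 2.** For $0\le\tau\le\infty$ and $B\ge2$, let $\mathcal P_\tau(B)$ consist of all $P$ such that $\mathcal D(\lambda)\le B^2\lambda$ for $0<\lambda\le1$ and
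$$P_X\{|h|\le t\}\le(Bt)^\tau,\qquad 0<t<1/B.\tag{2.1}$$
Put $\mathcal P_\tau=\bigcup_B\mathcal P_\tau(B)$ and $\gamma=(\tau+2)/(\tau+1)\in[1,2]$.

Condition (2.1) is Tsybakov's noise condition [16]. It is void for $\tau=0$, and for $\tau=\infty$ it means $|h|\ge1/B$ almost everywhere. So $\mathcal P_0$ is the class of distributions in [7, Theorem 1(i)].

The next three lemmas are proved in the Appendix. In Lemmas 2 and 3, $C$ depends only on $V,K,\tau,B$.

**Lemma 1.** *We have $\mathcal D(\lambda)\le B^2\lambda$ for all $0<\lambda\le1$ if and only if some $f^*\in\mathcal B_B$ satisfies $\mathcal E(f^*)=\mathcal E^*$.*

Fix such an $f^*$ and write $\xi_f(x,y)=V(yf(x))-V(yf^*(x))$. The following variance-expectation bound is of the type used for the hinge loss in [15], but it keeps track of a truncation level. This will let us avoid any loss in the chaining argument.

**Lemma 2.** *Let $P\in\mathcal P_\tau(B)$ and $u,\epsilon>0$. If $f$ is bounded and $\mathcal E(f)-\mathcal E^*\le\epsilon$, then*
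$$\mathbf E\min\{\xi_f^2,u^2\}\le C\big(\epsilon+u^\gamma\epsilon^{2-\gamma}\big).$$

Exact recovery will require the hypothesis
$$p>0\quad\text{or}\quad\tau=\infty.\tag{H}$$
Under (H), put $b=a$ if $p>0$ and $b=F(1/B)$ otherwise. Then $b>0$, and for $P\in\mathcal P_\tau(B)$ every minimizer $f$ of $\mathcal E$ satisfies
$$f\operatorname{sgn}h\ge b\quad\text{almost everywhere on }\{h\ne0\}.\tag{2.2}$$

**Lemma 3.** *Assume (H) and let $P\in\mathcal P_\tau(B)$.*

*(i) $\Delta(\operatorname{sgn}f)\le C(\mathcal E(f)-\mathcal E^*)$ for every bounded measurable $f$.*

*(ii) For each $R>0$ there is $\rho=\rho(P,R)>0$ such that $f\in\mathcal B_R$ and $\mathcal E(f)-\mathcal E^*\le\rho$ imply $\Delta(\operatorname{sgn}f)=0$.*

Part (i) is a known comparison theorem [3, 7].

### 2.2 Uniform Rates and Assumptions

A *learning rule* is any measurable, possibly randomized, map from samples $\mathbf z$ to classifiers $\mathcal C_{\mathbf z}$. We write $\Delta_m=\Delta(\mathcal C_{\mathbf z})$. All rate sequences $\epsilon_m$ and $\lambda_m$ lie in $(0,1]$ and tend to zero.

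**Definition 3.** A rule has *uniform rate* $\epsilon_m$ on $\mathcal P_\tau$ if for every $B$ there is $C(B)>0$ with
$$\operatorname{Prob}\{\Delta_m>C(B)\epsilon_m\}\le\tfrac12\qquad\text{for all }m\text{ and all }P\in\mathcal P_\tau(B).\tag{2.3}$$

This is a weak requirement. The growth of $C(B)$ is unrestricted, and (2.3) follows from a bound in expectation or from a confidence bound like those in [7].

The first assumption is used only in upper bounds for (1.1), and the second only in lower bounds. Let $\mathcal N(S,u)$ be the covering number of $S\subset C(X)$ at radius $u$.

**Assumption 2.1.** If $\tau>0$, then $\log\mathcal N(\mathcal B_1,u)\le C_su^{-s}$ for some $0<s<2$ and all $u>0$, and we put $\nu=\max\{\gamma,1+s/2\}$. If $\tau=0$, nothing is assumed and we put $\nu=\gamma=2$.

**Assumption 2.2.** We have $d\ge2$, the set $X$ has nonempty interior, and $K$ is strictly positive definite.

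For the restriction to $X$ of a $C^\infty$ kernel on $\mathbb R^d$, such as a Gaussian, $s$ can be arbitrarily small [19]. In that case $\nu=\gamma$ for every finite $\tau$.

### 2.3 Main Results

We begin with the setting and tuning of [7, Theorem 1(i)].

**Theorem 1.** *Let $0<p<\infty$, $0<q<\infty$ and $\lambda=\lambda_m=m^{-q/(2q+2)}$.*

*(i) For any Mercer kernel, the LUM (1.1) has uniform rate $\lambda_m$ on $\mathcal P_0$. For every $P\in\mathcal P_0$ and every $L>0$,*
$$\operatorname{Prob}\{\Delta_m>0\}\le\exp\big(-Lm^{1/(q+1)}\big)\quad\text{for all large }m.$$

*(ii) Let Assumption 2.2 hold and let $L_m\to\infty$. For (1.1), and for every other rule with uniform rate $\lambda_m$ on $\mathcal P_0$, there is $P\in\mathcal P_0$ with*
$$\operatorname{Prob}\{\Delta_m>0\}\ge\exp\big(-L_mm^{1/(q+1)}\big)\quad\text{for all large }m.$$

*(iii) Under Assumption 2.2, no sequence $o(\lambda_m)$ is a uniform rate of (1.1) on $\mathcal P_0$.*

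So for this tuning the exponent of Fan and Xiang is sharp as a uniform statement. At each fixed distribution, however, their polynomial rate improves to a stretched exponential one, and to no more than that.

The general upper and lower bounds are as follows.

**Theorem 2.** *Assume (H) and Assumption 2.1, and let $\inf_m m\lambda_m^\nu>0$. Then (1.1) with $\lambda=\lambda_m$ has the following properties.*

*(i) For every $B$, $\ \sup_{P\in\mathcal P_\tau(B)}\mathbf E\Delta_m=O(\lambda_m)$.*

*(ii) For every $P\in\mathcal P_\tau$, every $L>0$ and all large $m$,*
$$\operatorname{Prob}\{\Delta_m>0\}\le e^{-Lm\lambda_m^\gamma},\qquad \mathbf E\Delta_m\le\lambda_me^{-Lm\lambda_m^\gamma}.$$

**Theorem 3.** *Let Assumption 2.2 hold. Consider any rule with uniform rate $\epsilon_m$ on $\mathcal P_\tau$, where $\inf_m m\epsilon_m^\gamma>0$. Let $\mathbb M\subset\mathbb N$ be infinite and let $L_m\to\infty$ along $\mathbb M$. Then there is $P\in\mathcal P_\tau$ such that*
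$$\operatorname{Prob}\{\Delta_m\ge\epsilon_m\}\ge e^{-L_mm\epsilon_m^\gamma}\quad\text{for infinitely many }m\in\mathbb M.\tag{2.4}$$
*If $\tau=0$, the same $P$ satisfies $\operatorname{Prob}\{\Delta_m>0\}\ge e^{-L_mm\epsilon_m^2}$ for all large $m\in\mathbb M$.*

**Corollary 1.** *Assume (H) and Assumption 2.2. Let $\inf_m m\epsilon_m^\gamma>0$ and $\psi_m\ge0$. The following are equivalent.*

*(a) Some rule has uniform rate $\epsilon_m$ on $\mathcal P_\tau$ and satisfies $\mathbf E\Delta_m=O(\epsilon_me^{-\psi_m})$ for each $P\in\mathcal P_\tau$.*

*(b) $\psi_m=O(m\epsilon_m^\gamma)$.*

*If Assumption 2.1 holds and $\inf_m m\epsilon_m^\nu>0$, then (1.1) with $\lambda=\epsilon_m$ satisfies (a) for all these sequences $\psi_m$ at once.*

In particular, for $0<\alpha\le1/\gamma$ and $\beta>0$, a uniform rate $m^{-\alpha}$ is compatible with a rate $\exp(-m^\beta)$ at each distribution exactly when
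$$\frac{\tau+2}{\tau+1}\,\alpha+\beta\le1 .$$

The last theorem shows that neither (H) nor the order $O(\lambda)$ can be relaxed. It requires no uniform guarantee of the rule.

**Theorem 4.** *Let Assumption 2.2 hold. Fix any learning rule and any positive sequence $L_m\to\infty$. In each case below there is a distribution $P$ of the stated kind with $\mathbf E\Delta_m\ge m^{-1/\gamma}/L_m$ for infinitely many $m$.*

*(i) $p=0$, $\tau<\infty$ and $P\in\mathcal P_\tau$.*

*(ii) $p$ and $\tau$ are arbitrary, $P$ satisfies (2.1) for some $B$, and $\mathcal D(\lambda)\le\lambda\,\omega(\lambda)$ for all small $\lambda$. Here $\omega$ is any prescribed function with $\omega(\lambda)\to\infty$ as $\lambda\to0$.*

## 3 Error Analysis

### 3.1 Sample Error

We use two standard results: Bousquet's form of Talagrand's inequality, and the maximal inequalities of Bernstein and Hoeffding type [4, Theorem 12.5 and Section 2.5].

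**Lemma 4.** *Let $\Xi$ be a class of functions on $X\times Y$ with $|\zeta|\le M$ and $\mathbf E\zeta^2\le\sigma^2$ for all $\zeta\in\Xi$. Put $W=\sup_{\zeta\in\Xi}\{\mathbf E\zeta-\frac1m\sum_i\zeta(x_i,y_i)\}$.*

*(i) If $\Xi$ is separable in the uniform norm and contains $0$, then for $t>0$,*
$$\operatorname{Prob}\big\{W>2\mathbf EW+\sigma\sqrt{2t/m}+3Mt/m\big\}\le e^{-t}.$$

*(ii) If $|\Xi|\le e^H$, then $\mathbf EW\le\sigma\sqrt{2H/m}+MH/m$ and $\mathbf EW\le M\sqrt{2H/m}$.*

Write $J(f)=\mathcal E(f)-\mathcal E^*+\lambda\|f\|_K^2$.

**Proposition 1.** *Let Assumption 2.1 hold, let $P\in\mathcal P_\tau(B)$ and $0<\lambda\le1$, and suppose $m\lambda^\nu\ge c_0>0$. There are $R_0,c>0$, depending only on $V,K,\tau,s,B,c_0$, such that*
$$\operatorname{Prob}\{J(f_{\mathbf z})>R^2\lambda\}\le\exp\big(-cm(R\lambda)^\gamma\big),\qquad R_0\le R\le1/\lambda.$$

*Proof.* Constants $C$ have the same dependence as $R_0$ and may change from line to line. Let $2B\le R\le1/\lambda$ and $G=\{f\in\mathcal H_K:J(f)\le R^2\lambda\}$. Then $f^*\in G\subset\mathcal B_R$, and $\mathbf E\xi_f\le R^2\lambda$ on $G$. Let $W$ be the supremum in Lemma 4 for $\Xi=\{\xi_f:f\in G\}$.

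*Step 1.* We localize by convexity, as in [17]. Suppose $f_{\mathbf z}\notin G$. Since $J(f^*)\le R^2\lambda/4$, the segment from $f^*$ to $f_{\mathbf z}$ contains a function $f$ with $J(f)=R^2\lambda$. By convexity, the objective in (1.1) is no larger at $f$ than at $f^*$. Therefore
$$W\ge J(f)-J(f^*)\ge\tfrac34R^2\lambda.\tag{3.1}$$

*Step 2.* We show that
$$\mathbf EW\le CR^{3/2}\lambda.\tag{3.2}$$
If $\tau=0$, symmetrization and contraction give $\mathbf EW\le2\kappa R/\sqrt m\le CR\lambda$.

Let $\tau>0$ and $u_j=2^{-j}$. For $j\ge1$ choose a $2Ru_j$-net $G_j\subset G$ of $G$ in the uniform norm, with $\log|G_j|\le C_su_j^{-s}$. Put $G_0=\{f^*\}$, and let $\pi_jf$ be a point of $G_j$ nearest to $f$. Then $\xi_f$ is the uniformly convergent sum over $j\ge1$ of the increments $\zeta=\xi_{\pi_jf}-\xi_{\pi_{j-1}f}$.

At level $j$ there are at most $\exp(2C_su_j^{-s})$ increments, each bounded by $M_j=CRu_j$. Moreover,
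$$|\zeta|\le\min\{|\xi_{\pi_jf}|,M_j\}+\min\{|\xi_{\pi_{j-1}f}|,M_j\}.$$
Lemma 2 with $\epsilon=R^2\lambda$ and $u=M_j$ thus gives
$$\mathbf E\zeta^2\le CR^2\big(\lambda+u_j^\gamma(R\lambda)^{2-\gamma}\big).$$
Apply the first bound of Lemma 4(ii) when $u_j\ge\sqrt\lambda$, and the second when $u_j<\sqrt\lambda$. Since $0<s<2$, summation over $j$ yields
$$\mathbf EW\le CR\Big\{\frac{\lambda^{1/2-s/4}}{\sqrt m}+\frac{\lambda^{-s/2}}m+\frac{(R\lambda)^{1-\gamma/2}}{\sqrt m}\sum_{u_j\ge\sqrt\lambda}u_j^{(\gamma-s)/2}\Big\}.$$

The first two terms in braces are at most $C\lambda$, because $1/m\le\lambda^\nu/c_0$ and $\nu\ge1+s/2$.

The remaining sum is at most $C\lambda^{(\gamma-\nu)/2}$. Indeed, if $s<\gamma$ it is bounded by a constant. If $s\ge\gamma$, then $\nu>s\ge\gamma$, so its terms are at most $u_j^{\gamma-\nu}$, and we sum this geometric series. Hence the third term in braces is at most $CR^{1-\gamma/2}\lambda\le CR^{1/2}\lambda$. This proves (3.2).

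*Step 3.* For $f\in G$ we have $|\xi_f|\le2\kappa R$. Lemma 2 with $u=2\kappa R$, together with $\lambda\le(R\lambda)^{2-\gamma}$, gives $\mathbf E\xi_f^2\le CR^2(R\lambda)^{2-\gamma}$. Apply Lemma 4(i) with $t=cm(R\lambda)^\gamma$, and use $(R\lambda)^\gamma\le R\lambda$. With probability at least $1-e^{-t}$,
$$W\le C\big(R^{-1/2}+\sqrt c+c\big)R^2\lambda.$$
For $R_0$ large and $c$ small this is at most $R^2\lambda/2$, which excludes (3.1). □

**Proof of Theorem 2.** Let $c_0=\inf_m m\lambda_m^\nu$, so that also $m\lambda_m^\gamma\ge c_0$. By Lemma 3(i) and Proposition 1 there is $C_1\ge1$ such that
$$\operatorname{Prob}\{\Delta_m>C_1R^2\lambda_m\}\le e^{-cc_0R},\qquad R\ge R_0.$$
For $R>1/\lambda_m$ this holds because $\Delta_m\le1$. Integration gives $\mathbf E\Delta_m^2\le C\lambda_m^2$ uniformly on $\mathcal P_\tau(B)$, which proves (i).

Now fix $P$ and $R\ge R_0$. For large $m$ we have $R\lambda_m\le1$ and $R^2\lambda_m\le\rho(P,R)$. By Lemma 3(ii), the event $J(f_{\mathbf z})\le R^2\lambda_m$ then implies $\Delta_m=0$. Hence
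$$\operatorname{Prob}\{\Delta_m>0\}\le\exp(-cR^\gamma m\lambda_m^\gamma).$$
The Cauchy–Schwarz inequality gives $\mathbf E\Delta_m\le C\lambda_m\exp(-cR^\gamma m\lambda_m^\gamma/2)$. The constants $c$ and $C$ do not depend on $R$, and $m\lambda_m^\gamma\ge c_0$. Taking $R$ large proves (ii). □

### 3.2 Lower Bounds by Change of Measure

Assumption 2.2 is in force for the rest of Section 3. Put $T=F(1/2)>0$.

We shall construct one distribution with infinitely many atoms. Reversing the Bayes label of one atom may require a function of very large norm. The next lemma bounds that norm before the sample size is chosen, which is what allows (2.3) to be used.

**Lemma 5.** *There are $g\in\mathcal H_K$, pairwise disjoint closed segments $I_0,I_1,\ldots\subset X$ and constants $B_n$ with the following properties.*

*(i) Every $f\in C(X)$ with $\|f-g\|_\infty\le1$ takes every value in $[-T,T]$ on each $I_k$.*

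*(ii) For any $x_j\in I_j$ and $t_j\in[-T,T]$, $0\le j\le n$, some $f\in\mathcal B_{B_n}$ satisfies $f(x_j)=t_j$ for all $j\le n$.*

*Proof.* Take two points of an open ball in $X$. By strict positive definiteness, some $g\in\mathcal H_K$ takes the values $-T-2$ and $T+2$ at them. Since $d\ge2$, we may translate the segment joining them by small distinct vectors orthogonal to it. This gives disjoint segments $I_k$ with $g\le-T-1$ at one end and $g\ge T+1$ at the other. Part (i) follows from the intermediate value theorem.

The least eigenvalue of $(K(x_i,x_j))_{i,j\le n}$ is continuous and positive on the compact set $I_0\times\cdots\times I_n$. It therefore has a lower bound $\mu_n>0$ there. The minimal norm interpolant has squared norm at most $(n+1)T^2/\mu_n$, which proves (ii). □

All our distributions have atoms $x_k\in I_k$ with masses $w_k$ and $|h(x_k)|=h_k\in(0,1/2]$. We always take $h(x_0)=-1/2$ and choose $x_0$ with $g(x_0)=-T$. The masses are tied to sample sizes $m_1<m_2<\cdots$ by
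$$w_1\le\tfrac14,\qquad w_{k+1}\le\min\Big\{\frac{w_k}2,\frac1{2m_k}\Big\},\qquad w_0=1-\sum_{k\ge1}w_k.\tag{3.3}$$
Thus $w_0\ge1/2$ and $\sum_{j>k}w_j\le2w_{k+1}\le1/m_k$.

When $\tau>0$ we take, for $k\ge1$ and suitable $\delta_k\in(0,1]$,
$$w_k=\delta_k^{2-\gamma},\qquad h_k=\tfrac12\delta_k^{\gamma-1},\qquad\text{so that}\quad w_kh_k=\frac{\delta_k}2,\quad w_kh_k^2=\frac{\delta_k^\gamma}4.\tag{3.4}$$
If $\tau=\infty$, then $h_k=1/2$. If $\tau<\infty$, then $w_k=(2h_k)^\tau$, so $P_X\{|h|\le t\}\le2(2t)^\tau$ for $t<1/2$. Conditioning on $\{x_0,\dots,x_n\}$ at most doubles the masses. Hence $P$ and all these conditioned distributions satisfy (2.1) with $B_*=2\cdot4^{1/\tau}$. Put $B_*=2$ if $\tau=0$, and enlarge the constants in Lemma 5 so that $B_n\ge B_*$.

The following two-point estimate is in the spirit of the constrained risk inequality of [5].

**Lemma 6.** *Let $P$ be as above, let $1\le k\le n$, and suppose $0<h(x_k)\le\beta\le1/2$. Obtain $Q$ by conditioning $P$ on $x\in\{x_0,\dots,x_n\}$ and replacing $h(x_k)$ by $-\beta$. If $m\le m_n$, then for every event $E$,*
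$$Q^m(E)\ge\tfrac12\quad\Longrightarrow\quad P^m(E)\ge\exp(-6-22\,mw_k\beta^2).$$

*Proof.* Let $r_n=\sum_{j>n}w_j\le\min\{1/2,1/m\}$. The Kullback–Leibler divergence between Bernoulli laws with parameters $u$ and $v$ is at most $(u-v)^2/(v(1-v))$. By the chain rule,
$$\mathrm{KL}(Q\|P)\le\log\frac1{1-r_n}+\frac{w_k}{1-r_n}\cdot\frac{(\beta+h_k)^2}{1-h_k^2}\le2r_n+11w_k\beta^2.$$
Data processing gives
$$m\,\mathrm{KL}(Q\|P)\ge Q^m(E)\log\frac1{P^m(E)}-\log2.$$
Hence $P^m(E)\ge\frac14\exp(-2m\,\mathrm{KL}(Q\|P))$, and the claim follows. Independent randomization of the rule does not change the divergence. □

**Proof of Theorem 3.** All sample sizes in this proof belong to $\mathbb M$. Put $c_0=\inf_m m\epsilon_m^\gamma$.

*Step 1.* Once the numbers $w_k,h_k$ have been chosen, take $h(x_k)=h_k$ for $k\ge1$. By Lemma 5(i), pick $x_k\in I_k$ with $g(x_k)=F(h_k)$. Then $g$ minimizes $\mathcal E$, so $P\in\mathcal P_\tau$ by Lemma 1.

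Let $Q$ be as in Lemma 6, with $\beta=h_k$ if $\tau>0$. By Lemma 5(ii), some function in $\mathcal B_{B_n}$ minimizes the conditional risk of $Q$ at each of its $n+1$ atoms. Hence $Q\in\mathcal P_\tau(B_n)$.

Suppose that $m\le m_n$ and $w_k\beta>C(B_n)\epsilon_m$. Under $Q$, predicting $+1$ at $x_k$ gives excess error at least $w_k\beta$. So (2.3) forces $Q^m\{\mathcal C_{\mathbf z}(x_k)=-1\}\ge1/2$. Under $P$, predicting $-1$ at $x_k$ gives excess error at least $w_kh_k$. Lemma 6 therefore yields
$$P^m\{\Delta_m\ge w_kh_k\}\ge\exp(-6-22\,mw_k\beta^2).\tag{3.5}$$

*Step 2: $\tau>0$.* Put $\Gamma_k=2C(B_k)+2$ and use (3.4) with $\delta_k=\Gamma_k\epsilon_{m_k}$. Choose $m_k$ recursively so large that $\delta_k\le1$, that (3.3) holds, and that
$$L_{m_k}\ge6\Gamma_k^\gamma+6/c_0.$$
This is possible because $\Gamma_k$ does not depend on $m_k$.

Apply (3.5) with $n=k$, $m=m_k$ and $\beta=h_k$. We have $w_kh_k=(C(B_k)+1)\epsilon_m$ and
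$$6+22\,mw_kh_k^2\le(6/c_0+6\Gamma_k^\gamma)\,m\epsilon_m^\gamma\le L_mm\epsilon_m^\gamma.$$
This proves (2.4) at every $m_k$.

*Step 3: $\tau=0$.* Put $\Gamma_k=C(B_{k+1})+1$ and $w_1=1/4$. Given $w_k$, choose $m_k>m_{k-1}$ such that for all $m\ge m_k$,
$$\beta_{k,m}:=\frac{\Gamma_k\epsilon_m}{w_k}\le\frac12,\qquad L_m\ge\frac{22\Gamma_k^2}{w_k}+\frac6{c_0}.$$
Then choose $w_{k+1}>0$ to satisfy (3.3). After this recursion, set
$$h_k=\min\{\beta_{k,m}:m_k\le m<m_{k+1}\}.$$

For $m_k\le m<m_{k+1}$, apply (3.5) with $n=k+1$ and $\beta=\beta_{k,m}$. It gives
$$P^m\{\Delta_m\ge w_kh_k\}\ge\exp\Big(-6-\frac{22\Gamma_k^2}{w_k}m\epsilon_m^2\Big)\ge e^{-L_mm\epsilon_m^2}.$$
Since $w_kh_k>0$, the last assertion of the theorem holds for all $m\ge m_1$. At a sample size attaining the minimum that defines $h_k$, we have $w_kh_k=\Gamma_k\epsilon_m\ge\epsilon_m$. This gives (2.4). □

**Proof of Corollary 1.** Suppose (b) fails. Then $L_m=\psi_m/(2m\epsilon_m^\gamma)$ tends to infinity along some infinite set $\mathbb M$, and so does $\psi_m$. For any rule with uniform rate $\epsilon_m$, Theorem 3 gives a $P$ with $\mathbf E\Delta_m\ge\epsilon_me^{-\psi_m/2}$ for infinitely many $m\in\mathbb M$. So (a) fails.

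The statement about (1.1) is Theorem 2. Without the capacity restriction, (b) implies (a) by Proposition 2 in the Appendix. □

**Proof of Theorem 4.** We choose the signs $\sigma_k=\operatorname{sgn}h(x_k)$ against the rule, in the tradition of individual lower bounds [1, 8].

*Step 1: the parameters.* If $\tau>0$, use (3.4) with $\delta_k=m_k^{-1/\gamma}$. If $\tau=0$, choose $w_k$ first, then choose $m_k\ge1/w_k$ with $L_{m_k}\sqrt{w_k}\ge k$, and put $h_k=\frac12(m_kw_k)^{-1/2}$. In both cases
$$m_kw_kh_k^2=\tfrac14,\qquad L_{m_k}m_k^{1/\gamma}w_kh_k\to\infty.\tag{3.6}$$
At stage $k$ we can make $w_k$ as small as we wish, and also $h_k$ if $\tau<\infty$. We arrange (3.3) and one further condition:

- In case (i), $\kappa B_kF(h_k)/T\le2^{-k}$. This is possible since $F(0)=0$.
- In case (ii), $\omega(\lambda)\ge B_k^2+2+2\kappa B_k$ for all $\lambda<w_k$.

*Step 2: the signs.* Suppose $x_0,\dots,x_k$ and $\sigma_1,\dots,\sigma_{k-1}$ have been chosen. Let $Q$ be the distribution on these atoms with masses proportional to $w_j$ and with $\sigma_k=-1$. Put $m=m_k$ and $E=\{\mathcal C_{\mathbf z}(x_k)=-1\}$.

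If $Q^m(E)\ge1/2$, take $\sigma_k=1$. Lemma 6 and (3.6) then give $P^m(E)\ge e^{-12}$. Otherwise take $\sigma_k=-1$. Then
$$P^m(E^c)\ge(1-r_k)^mQ^m(E^c)\ge e^{-2}/2.$$
Both bounds hold whatever the later atoms and signs are. Hence $\mathbf E\Delta_{m_k}\ge e^{-12}w_kh_k$ for every $k$, and (3.6) gives the required lower bound. It remains to place the atoms.

*Step 3: case (i).* Put $g_0=g$. Given $g_{k-1}$ with $\|g_{k-1}-g\|_\infty\le1$, use Lemma 5(i) to pick $x_k\in I_k$ with $g_{k-1}(x_k)=0$. By Lemma 5(ii) there is $v_k\in\mathcal H_K$ that vanishes at $x_0,\dots,x_{k-1}$ and satisfies
$$v_k(x_k)=F(h_k),\qquad\|v_k\|_K\le B_kF(h_k)/T\le2^{-k}/\kappa.$$
Choose $\sigma_k$ by Step 2 and put $g_k=g_{k-1}+\sigma_kv_k$. Then $\|g_k-g\|_\infty\le1$, so the recursion continues.

The sequence $g_k$ converges in $\mathcal H_K$ to a function $f^*$ with $f^*(x_0)=-T$ and $f^*(x_k)=\sigma_kF(h_k)$ for $k\ge1$. This function minimizes $\mathcal E$, so $P\in\mathcal P_\tau$.

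*Step 4: case (ii).* Take any points $x_k\in I_k$. For $w_{n+1}\le\lambda<w_n$ with $n\ge1$, choose $f\in\mathcal B_{B_n}$ that minimizes the conditional risk at $x_0,\dots,x_n$. The other atoms have total mass at most $2\lambda$, and $V(yf(x))\le1+\kappa B_n$. Therefore
$$\mathcal D(\lambda)\le\lambda B_n^2+2\lambda(1+\kappa B_n)\le\lambda\,\omega(\lambda).\qquad\square$$

**Proof of Theorem 1.** Here $\tau=0$ and $m\lambda_m^2=m^{1/(q+1)}$. Part (i) follows from Theorem 2 and Markov's inequality. Part (ii) is Theorem 3 with $\mathbb M=\mathbb N$.

For (iii), suppose $\epsilon_m=o(\lambda_m)$ is a uniform rate. After enlarging it, we may assume $\epsilon_m\ge m^{-1/2}$. Theorem 3 with $L_m=(\lambda_m/\epsilon_m)^2$ gives a $P$ with $\operatorname{Prob}\{\Delta_m>0\}\ge\exp(-m\lambda_m^2)$ for all large $m$. This contradicts (i) with $L=2$. □

## 4 Discussion

Under the hypotheses of Corollary 1, the parameter $\lambda$ moves the LUM along the optimal boundary between uniform and fixed-distribution performance. No other rule, convex or not, improves the order of one without worsening the other. The scheme does not need to know $\tau$.

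For the SVM the hypothesis $r=1$ has a simple meaning when $\mathcal H_K$ contains the restrictions of all smooth functions, as it does for Matérn kernels. It holds exactly when the supports of $P_X$ restricted to $\{h>0\}$ and to $\{h<0\}$ are disjoint. Necessity follows from (2.2), and sufficiency from a smooth $f$ with $|f|\le1$ that equals $\pm1$ on the two supports. Proposition 1 and Lemma 3(ii) then give the rate $e^{-cm}$ for every sufficiently small fixed $\lambda$, depending on $P$. For separated classes, this removes the noise and minimal mass conditions of [6].

Three questions remain open here.

1. Our hard distributions are atomic, and the boundary may change when $P_X$ is required to have a regular density.
2. The lower bounds do not cover $d=1$.
3. When $\nu>\gamma$, we have not shown that (1.1) itself reaches the boundary for $m^{-1/\gamma}\lesssim\lambda_m\ll m^{-1/\nu}$, although the rule in Proposition 2 does.

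## Appendix

**Proof of Lemma 1.** If $f^*$ exists, insert it into the definition of $\mathcal D(\lambda)$. Conversely, the minimizers $f_\lambda$ defining $\mathcal D(\lambda)$ lie in $\mathcal B_B$ and satisfy $\mathcal E(f_\lambda)\le\mathcal E^*+B^2\lambda$. Along some sequence $\lambda\to0$ they converge weakly, hence pointwise and boundedly, to a function $f^*\in\mathcal B_B$. Dominated convergence gives $\mathcal E(f^*)=\mathcal E^*$. □

**Proof of Lemma 2.** The case $\tau=0$ is immediate, since then $\gamma=2$. Fix $x$ with $h=h(x)\ne0$, and assume $h>0$ by symmetry. Put $t=f(x)$, $t^*=f^*(x)$ and $e(x)=\Phi_h(t)-\Phi_h(t^*)$. We claim that
$$\mathbf E\big[\min\{\xi_f^2,u^2\}\,\big|\,x\big]\le C\,e(x)\,(1+u/h).\tag{A.1}$$

Let $p<\infty$. Then $a\le t^*\le\kappa B$. Put $c_1=\min\{1,V''(\kappa B+1)/2\}$, so that $\Phi_h''\ge c_1$ on $(a,t^*+1]$. By convexity, $\Phi_h'\ge c_1$ to the right of $t^*+1$, and $\Phi_h'\le\Phi_h'(a)=-h$ to the left of $a$. Thus
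$$|\Phi_h'(v)|\ge c_1\min\{|v-t^*|,h\}\qquad\text{for all }v.$$
With $\ell=|t-t^*|$, integration gives
$$e(x)\ge\tfrac12c_1\,\ell\min\{\ell,h\}.\tag{A.2}$$
Now $|\xi_f|\le\ell$ and $\min\{\ell^2,u^2\}\le\ell\min\{\ell,h\}\max\{1,u/h\}$. This proves (A.1).

Let $p=\infty$. Replacing $t^*$ by $1$ does not change $V(yt^*)$ almost surely. If $t\ge1$, then $\xi_f\ge0$, so $\mathbf E[|\xi_f|\,|\,x]=e(x)$. If $t<1$, then $|\xi_f|\le1-t$ and
$$e(x)\ge h(1-t).\tag{A.3}$$
In both cases $\mathbf E[|\xi_f|\,|\,x]\le e(x)/h$. Since $\min\{\xi_f^2,u^2\}\le u|\xi_f|$, (A.1) follows.

For $\tau=\infty$, integrate (A.1) using $|h|\ge1/B$. For $0<\tau<\infty$ and any $v>0$, splitting according to whether $|h|\le v$ gives
$$\mathbf E\min\{\xi_f^2,u^2\}\le u^2(Bv)^\tau+C\epsilon(1+u/v).$$
Take $v=(\epsilon/u)^{1/(\tau+1)}$. □

**Proof of Lemma 3.** (i) Suppose $\operatorname{sgn}f(x)\ne\operatorname{sgn}h(x)$ and $h(x)\ne0$. Then $\ell\ge b$ by (2.2). So (A.2) or (A.3) gives $|h(x)|\le Ce(x)$, and we integrate.

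(ii) Suppose the claim fails. Then there are $f_n\in\mathcal B_R$ with $\mathcal E(f_n)\to\mathcal E^*$ and $\Delta(\operatorname{sgn}f_n)>0$. A subsequence converges uniformly to a continuous minimizer $f$ of $\mathcal E$.

Let $S_\pm$ be the support of $P_X$ restricted to $\{\pm h>0\}$. By (2.2) and continuity, $\pm f\ge b$ everywhere on $S_\pm$. Hence $\pm f_n\ge b/2$ on $S_\pm$ for large $n$ in the subsequence. This means $\Delta(\operatorname{sgn}f_n)=0$, a contradiction. □

The last result completes the proof of Corollary 1. It uses ordinary structural risk minimization.

**Proposition 2.** *Assume (H), let $K$ be any Mercer kernel, and let $\inf_m m\epsilon_m^\gamma>0$. Then some rule satisfies conclusions (i) and (ii) of Theorem 2 with $\epsilon_m$ in place of $\lambda_m$.*

*Proof.* Let $(\phi_j)_{j\ge1}$ be dense in $\mathcal H_K$ and put $\mathcal C_j=\operatorname{sgn}\phi_j$. The rule outputs $\mathcal C_{\hat\jmath}$, where $\hat\jmath$ is the smallest minimizer of the training error of $\mathcal C_j$ plus $j\epsilon_m$.

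By relative compactness there is $N=N(B)$ such that each $f^*\in\mathcal B_B$ is uniformly within $b/2$ of some $\phi_i$ with $i\le N$. For $P\in\mathcal P_\tau(B)$, this index satisfies $\Delta(\mathcal C_i)=0$ by (2.2).

Put $D_j=\Delta(\mathcal C_j)+j\epsilon_m$. The difference between the 0–1 losses of $\mathcal C_j$ and $\mathcal C_i$ has mean $\Delta(\mathcal C_j)$ and second moment $P_X\{\mathcal C_j\ne\mathcal C_i\}$. This second moment is at most $CD_j^{2-\gamma}$. For $0<\tau<\infty$, bound it by $(Bv)^\tau+D_j/v$ and take $v=D_j^{1/(\tau+1)}$. The cases $\tau=0$ and $\tau=\infty$ are immediate.

If $\hat\jmath=j$ and $D_j\ge2N\epsilon_m$, the empirical mean of this difference lies at least $D_j/2$ below its expectation. That is impossible if $D_j>4$. Otherwise Bernstein's inequality bounds its probability by $\exp(-cmD_j^\gamma)$. For $R\ge2N$ we obtain
$$\operatorname{Prob}\{D_{\hat\jmath}>R\epsilon_m\}\le\sum_{j\ge1}e^{-cm\epsilon_m^\gamma\max\{R,j\}}\le Ce^{-cRm\epsilon_m^\gamma/2},$$
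with $c$ and $C$ independent of $R$. Integration gives $\mathbf E\Delta_m^2\le C\epsilon_m^2$ uniformly on $\mathcal P_\tau(B)$.

Now fix $P$ and $R$. The inequality $D_j\le R\epsilon_m$ implies $j\le R$ and $\Delta(\mathcal C_j)\le R\epsilon_m$. Only finitely many $j$ are involved, so for large $m$ it forces $\Delta(\mathcal C_j)=0$. Taking $R$ large and applying the Cauchy–Schwarz inequality finishes the proof, as for Theorem 2. □
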